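# A Short Proof of Undecidability for CRPQ Containment under Atom-Injective Semantics

Claude

*Autonomous unpublished manuscript*

## Abstract

Figueira and Romero proved that containment of Conjunctive Regular Path Queries (CRPQs) is undecidable under atom-injective semantics, even if the right-hand query has only finite languages. We give a short, self-contained proof of a stronger statement: the left-hand query has four atoms on two variables, and the right-hand query is a single atom with a finite language.

We also revisit their PSpace upper bound for query-injective semantics. We prove it for right-hand queries with boundedly many connected components. Without such a restriction the problem is coNExpTime-hard, so the unrestricted bound fails unless PSpace = NExpTime.

## 1 Introduction

A graph database stores its data as a directed graph with labeled edges. The basic way to navigate it is the *regular path query* $x \xrightarrow{L} y$, which selects the endpoints of paths spelling a word of the regular language $L$. Conjunctions of such atoms, with some variables projected away, are called *CRPQs*. The *containment problem* asks whether, on all databases, the answers of one query are among those of another. When atoms may be witnessed by arbitrary paths, it is ExpSpace-complete [2, 5].

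**Injective semantics.** A well-studied alternative is to admit only simple paths [7]. Figueira and Romero [4] extended this to CRPQs in two ways. Under *atom-injective* semantics each atom needs a simple path, and different paths may meet. Under *query-injective* semantics the paths must also avoid each other.

They showed that atom-injective containment is undecidable [4, Theorem 5.2]. Their proof, the only earlier one we know of, encodes the Post Correspondence Problem (PCP) with a left-hand query of twelve atoms. Correct encodings are described by four conditions, each enforced by a language of forbidden simple cycles and a language of forbidden simple paths. This yields a union of two queries, which is turned into one CRPQ through an analysis of about thirty cases.

**Contribution.** Our main contribution is a simpler proof of this theorem at full strength (Theorem 3.1). We keep two ideas from [4]: reducing from PCP, and forcing nodes to coincide by forbidding a simple path between them. Synchronizing the indices and the letters of a solution separately is also familiar from automata on data words [9].

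What changes is the encoding. Our four paths have the same two endpoints. Two of them, the *rails*, carry no symbols and only supply two linear orders. The other two, the *threads*, spell the two sides of a solution. Three rules then suffice: the rails are internally disjoint, each thread follows both rails in order, and the threads agree on the symbol of each node. No cycle has to be forbidden, so there is no union to eliminate. The shared endpoints make gadgets for comparing lengths unnecessary.

The other principal result of [4], Theorem 5.1 there, places query-injective containment in PSpace. We do not recover it for all queries, and we show that doing so would imply PSpace = NExpTime (Theorem 4.3). We do prove it when the right-hand query has boundedly many connected components without free variables (Theorem 4.2).

| Semantics | Right-hand query | Containment |
|---|---|---|
| atom-injective | one atom, finite language | undecidable (3.1) |
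| query-injective | boundedly many components | PSpace-complete (4.2) |
| query-injective | arbitrary | coNExpTime-hard (4.3), in ExpSpace (4.2) |

**Organization.** Definitions are in §2 and the entire undecidability proof is in §3. The query-injective results, which §3 does not use, are stated in §4 and proved in the Appendix. Open questions are in §5.

## 2 Preliminaries

**Graph databases and paths.** A *graph database* is a finite directed graph with edges labeled by letters of a finite alphabet. The *label* of a path is the word it spells. A path through $v_0,\dots,v_n$ has *internal nodes* $v_1,\dots,v_{n-1}$. It is *simple* if $v_0,\dots,v_n$ are pairwise distinct, and *empty* if $n=0$.

**Conjunctive regular path queries.** A *CRPQ* $Q(\bar x)$ is a conjunction of *atoms* $x\xrightarrow{L}y$, with $L$ a regular expression, together with a tuple $\bar x$ of *free* variables. It is *Boolean* if $\bar x$ is empty. The class $\mathsf{CRPQ}^{\mathsf{fin}}$ consists of the CRPQs without Kleene star. The *components* of a query are those of the undirected graph whose vertices are its variables and whose edges are its atoms.

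**Semantics.** A *match* of $Q$ in $G$ consists of a map $\mu$ from variables to nodes and, for each atom $x\xrightarrow{L}y$, a path from $\mu(x)$ to $\mu(y)$ with label in $L$. Its *answer* is $\mu(\bar x)$.

- A match is *atom-injective* if all its paths are simple. We need this notion only for atoms with $x\ne y$ and $\varepsilon\notin L$.
- A match is *query-injective* if (i) no node occurs twice as an internal node of its paths, and no internal node is in the image of $\mu$; and (ii) variables with the same image are connected by atoms whose paths are empty.

These are the semantics of [4], with the convention for $\varepsilon$ written out. Each semantics $\star$ gives a decision problem for classes $\mathcal C_1,\mathcal C_2$ of queries.

> **Problem:** $\mathcal C_1/\mathcal C_2$ containment under $\star$.
> **Given:** $Q_1\in\mathcal C_1$ and $Q_2\in\mathcal C_2$.
> **Question:** On every graph database, is every $\star$-answer of $Q_1$ a $\star$-answer of $Q_2$?

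## 3 Containment under atom-injective semantics

**Theorem 3.1.** *Under atom-injective semantics, containment is undecidable for $\mathsf{CRPQ}/\mathsf{CRPQ}^{\mathsf{fin}}$, and hence for $\mathsf{CRPQ}/\mathsf{CRPQ}$. This holds already for Boolean queries where $Q_1$ has four atoms on two variables and $Q_2$ has one atom.*

*Proof.* A PCP instance consists of disjoint finite alphabets $I$ and $\Sigma$ and two morphisms $h_1,h_2:I^+\to\Sigma^+$. It is undecidable whether $h_1(\sigma)=h_2(\sigma)$ for some $\sigma\in I^+$ [10].

Call $I$ and $\Sigma$ the two *sorts*. For $e\in\{1,2\}$ let
$$W_e=\{\,i\,h_e(i) : i\in I\,\}^+ .$$
A word of $W_e$ whose projection to $I$ is $\sigma$ has projection $h_e(\sigma)$ to $\Sigma$. Therefore:

> $(\ast)$ The instance is solvable iff some $w_1\in W_1$ and $w_2\in W_2$ have the same projection to each sort.

Let $N=\max_{e,i}|h_e(i)|$. No word of $W_e$ has more than $N$ consecutive symbols of one sort.

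**The queries.** The edge labels are two letters $r_I,r_\Sigma$ and all triples $(s,e,s')$ with $e\in\{1,2\}$ and $s,s'\in I\cup\Sigma\cup\{\#\}$, where $\#$ is a new symbol. Put
$$\langle s_0s_1\cdots s_n\rangle_e=(s_0,e,s_1)(s_1,e,s_2)\cdots(s_{n-1},e,s_n).$$
A path with this label *gives* the symbols $s_0,\dots,s_n$ to its successive nodes. The language $L_e=\{\langle\#w\#\rangle_e : w\in W_e\}$ is effectively regular, since an automaton for $\#W_e\#$ need only remember the last symbol read. Define
$$Q_1=x\xrightarrow{L_1}y\ \land\ x\xrightarrow{L_2}y\ \land\ y\xrightarrow{r_I^+}x\ \land\ y\xrightarrow{r_\Sigma^+}x,
\qquad Q_2=z\xrightarrow{M}z',$$
where $M$ is the finite set of the following words:

- **(M1)** $r_I\,r_\Sigma$;
- **(M2)** $r_\Gamma\,\langle s\,u\,s'\rangle_e$, where $\Gamma$ is a sort, $s,s'\in\Gamma\cup\{\#\}$, and $u$ is a word over the other sort with $0\le|u|\le N$;
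- **(M3)** $(s,e,t)(t',e',s')$, for any two triples with $t\ne t'$.

In a match of $Q_1$ we write $x,y$ also for the images of these variables. The path for $L_e$ is *thread $e$*, and the path for $r_\Gamma^+$ is the *$\Gamma$-rail*. *Rail order* lists the nodes of a rail from $x$ to $y$, against the direction of its edges.

We show that the instance is solvable iff some database has an atom-injective match of $Q_1$ and no simple path with label in $M$. The latter says exactly that $Q_1$ is not contained in $Q_2$.

**From a solution to a counter-example.** Take $w_1,w_2$ as in $(\ast)$. Create nodes $x,y$ with symbol $\#$. For each position of each of the two common projections, create a node carrying the symbol at that position. Add four paths:

- The $\Gamma$-rail goes from $y$ to $x$ through the nodes of sort $\Gamma$, from the last position to the first.
- Thread $e$ goes from $x$ to $y$ through all other nodes, interleaving the two projections as $w_e$ does. Its label is $\langle\#w_e\#\rangle_e$.

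These paths are simple, so they form an atom-injective match of $Q_1$.

No path has label (M1): the rails meet only at $x$, which no rail edge leaves, and at $y$, which no rail edge enters. No path has a label in (M3), since every triple records the symbols of its endpoints. A path with a label in (M2) goes from a node $v$ to its predecessor in the order of the $\Gamma$-rail. It then follows a thread to the next node with a symbol in $\Gamma\cup\{\#\}$. That node is $v$, so the path is not simple.

**From a counter-example to a solution.** Fix an atom-injective match of $Q_1$ in a database that has no simple path with label in $M$.

**Claim 3.1.** *The two rails share only $x$ and $y$.*

*Proof.* Otherwise, let $v$ be the first shared internal node in the order of the $\Sigma$-rail. Enter $v$ along the $I$-rail and leave it along the $\Sigma$-rail:
$$a\xrightarrow{r_I}v\xrightarrow{r_\Sigma}b.$$
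By (M1) this path is not simple. Since $a\neq v\neq b$, we get $a=b$. Both rails are simple paths from $y$ to $x$, so $a\ne x$ and $b\ne y$. Thus $b$ is a shared internal node that comes before $v$, a contradiction. ∎

**Claim 3.2.** *For each thread and each sort $\Gamma$, the nodes to which the thread gives a symbol in $\Gamma\cup\{\#\}$ are exactly the nodes of the $\Gamma$-rail, and the thread visits them in rail order.*

*Proof.* Let the thread have nodes $p_0,\dots,p_n$ with symbols $s_0,\dots,s_n$. We show by induction on $j$ that, for both sorts $\Gamma$, the nodes $p_i$ with $i\le j$ and $s_i\in\Gamma\cup\{\#\}$ list an initial segment of the $\Gamma$-rail in rail order. This holds for $j=0$, as $p_0=x$.

Let $j>0$, and let $\Gamma$ be any sort with $s_j\in\Gamma\cup\{\#\}$. Take the largest $i<j$ with $s_i\in\Gamma\cup\{\#\}$. The node $p_i$ is on the $\Gamma$-rail and differs from $y$, so it has a successor $v$ in rail order. We must show that $v=p_j$.

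The path
$$v\xrightarrow{r_\Gamma}p_i\to p_{i+1}\to\cdots\to p_j$$
has a label in (M2), so it is not simple. The thread is simple and $v\ne p_i$, so $v\in\{p_{i+1},\dots,p_j\}$. By induction, $p_{i+1},\dots,p_{j-1}$ lie on the other rail. They differ from $x$ and $y$, so by Claim 3.1 none of them is $v$. Hence $v=p_j$.

For $j=n$ both segments end in $y$, so they are the whole rails. ∎

**Claim 3.3.** *The two threads give the same symbol to every internal node of a rail.*

*Proof.* Suppose that they disagree on $v$, and let $a_e\to v\to b_e$ be the edges of thread $e$ at $v$. The paths $a_1\to v\to b_2$ and $a_2\to v\to b_1$ have labels in (M3). Neither is simple, so $a_1=b_2$ and $a_2=b_1$. The threads therefore visit the three distinct nodes $a_1,v,b_1$ in opposite orders. By Claim 3.2 each of these nodes is on a rail. So two of them are on the same rail, and both threads visit those two in rail order, a contradiction. ∎

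Let $\langle\#w_e\#\rangle_e$ be the label of thread $e$. By Claims 3.2 and 3.3, the projections of $w_1$ and $w_2$ to $\Gamma$ both equal the sequence of symbols on the internal nodes of the $\Gamma$-rail. By $(\ast)$, the instance is solvable. ∎

**Remark 3.1.** The alphabet can be fixed, whereas in [4] it depends on the instance. Encode $\Sigma$ in binary, and in $W_e$ replace the indices by distinct words of equal length over a two-letter sort $I$. Property $(\ast)$ still holds, and runs of one sort are still bounded by a computable $N$. Apart from regularity, the proof uses nothing else about $W_e$.

## 4 Containment under query-injective semantics

An *expansion* of $Q_1$ is a graph obtained by choosing a word $w_A$ in the language of each atom $A$. If $w_A=\varepsilon$, the endpoints of $A$ are identified. Otherwise $A$ is replaced by a path with label $w_A$ and fresh internal nodes. We call the nodes that come from variables *junctions*. We keep repeated edges, which does not affect the existence of matches.

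**Proposition 4.1** (cf. [4, Proposition 4.3]). *Under query-injective semantics, $Q_1(\bar x)$ is contained in $Q_2$ iff $Q_2$ has the answer $\bar x$ on every expansion of $Q_1$.*

*Proof.* The query $Q_1$ has the answer $\bar x$ on each of its expansions. Conversely, a query-injective match of $Q_1$ in $G$ is an injective homomorphism from an expansion to $G$, and such maps preserve query-injective matches of $Q_2$. ∎

**Theorem 4.2.** *Let $c$ be the number of components of $Q_2$ that contain no free variable. Query-injective containment is decidable in space polynomial in $|Q_1|+|Q_2|+2^c$. It is PSpace-complete for each fixed bound on $c$.*

The proof, in Appendix A, follows the plan of [4]: keep a small digest of each word $w_A$, and search for a match using only the digests. One conservation condition at nodes replaces their seventeen compatibility cases, and it also covers empty words and shared edges.

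The detailed argument of [4, Appendix C] assumes connected queries. A closing remark there extends it by treating the components of $Q_2$ separately. This overlooks that many components may need pairwise disjoint images inside one path, which makes the problem hard.

**Theorem 4.3.** *Query-injective containment is coNExpTime-hard, even for Boolean queries where $Q_1$ has one atom and no two atoms of $Q_2$ share a variable. Hence the unrestricted problem is not in PSpace unless PSpace = NExpTime.*

The proof is in Appendix B. It selects one block of a long word by covering all others with intervals whose sizes are powers of two. We borrow this device from van Bevern, Mnich, Niedermeier and Weller [1, Theorem 5], who use it for a kernelization lower bound.

## 5 Discussion and Outlook

Under atom-injective semantics, a finite set of forbidden simple paths can force two paths to be interleavings of the same two sequences, and this alone gives undecidability. We have not determined whether fewer than four atoms suffice on the left. Our argument uses distinctness of nodes throughout, so it does not apply directly to trail semantics. For unrestricted query-injective containment, our bounds leave a gap between coNExpTime and ExpSpace.

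## References

1. R. van Bevern, M. Mnich, R. Niedermeier, M. Weller. Interval scheduling and colorful independent sets. *Journal of Scheduling* 18, 2015. arXiv:1402.0851.
2. D. Calvanese, G. De Giacomo, M. Lenzerini, M. Y. Vardi. Containment of conjunctive regular path queries with inverse. *KR*, 2000.
3. P. van Emde Boas. The convenience of tilings. In *Complexity, Logic, and Recursion Theory*, 1997.
4. D. Figueira, M. Romero. Conjunctive regular path queries under injective semantics. *PODS*, 2023. Numbering follows arXiv:2304.06232.
5. D. Florescu, A. Levy, D. Suciu. Query containment for conjunctive queries with regular expressions. *PODS*, 1998.
6. M. Fürer. The computational complexity of the unconstrained limited domino problem. In *Logic and Machines*, LNCS 171, 1984.
7. A. O. Mendelzon, P. T. Wood. Finding regular simple paths in graph databases. *SIAM Journal on Computing* 24, 1995.
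8. A. R. Meyer, L. J. Stockmeyer. The equivalence problem for regular expressions with squaring requires exponential space. *SWAT*, 1972.
9. F. Neven, T. Schwentick, V. Vianu. Finite state machines for strings over infinite alphabets. *ACM Transactions on Computational Logic* 5, 2004.
10. E. L. Post. A variant of a recursively unsolvable problem. *Bulletin of the AMS* 52, 1946.
11. W. J. Savitch. Relationships between nondeterministic and deterministic tape complexities. *Journal of Computer and System Sciences* 4, 1970.

## Appendix A. Full proof of Theorem 4.2

For queries $Q_i(x,y)=x\xrightarrow{aL_i}y$, containment means $L_1\subseteq L_2$. Inclusion of regular expressions is PSpace-hard [8], which gives the lower bound.

For the upper bound, give each atom $A$ of $Q_2$ a nondeterministic automaton for its nonempty words. It has one initial state $\iota_A$, without incoming transitions, and one final state $f_A\neq\iota_A$, without outgoing transitions. The other states are *inner*. Different automata have disjoint sets of states.

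**Matches described locally.** A *role* is a triple $(\mathrm{Var},\mathrm{In},\mathrm{Out})$ of one of three kinds:

- The *idle* role $(\emptyset,\emptyset,\emptyset)$.
- An *inner* role $(\emptyset,\{q\},\{q\})$, for an inner state $q$.
- A *cluster*. Here Var is a nonempty set of variables of $Q_2$, connected by a chosen set of *collapsed* atoms, each of which allows $\varepsilon$ and has both ends in Var. The set In consists of $f_A$ for the other atoms $A$ ending in Var. The set Out consists of $\iota_A$ for the other atoms $A$ starting in Var.

A *load* of an $a$-labeled edge is a set of $a$-transitions, at most one from each automaton. A node is *balanced* if the targets of the transitions on its incoming edges list In without repetition, and the sources of those on its outgoing edges list Out without repetition.

**Claim A.1.** *A map $\mu$ extends to a query-injective match of $Q_2$ iff nodes can be given roles, and edges loads, so that every node $v$ is balanced and has $\mathrm{Var}=\mu^{-1}(v)$.*

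*Proof.* Given a match, collapse the atoms with empty paths and choose accepting runs along the other paths. Give each node in the image of $\mu$ its cluster and each internal node the role of its state. Leave the remaining nodes idle. Load each edge with the transitions taken on it.

Conversely, give the collapsed atoms empty paths. For any other atom $A$, start at the cluster of its source and follow the transitions of $A$. By balance, each step reaches either a node with an inner role of $A$, from which we can continue, or the cluster of the target of $A$, in state $f_A$. No node with an inner role is repeated, since it receives only one transition. So we reach $f_A$. Different atoms use different inner roles, which gives condition (i). Clusters are connected by collapsed atoms, which gives (ii). ∎

**Summaries.** Consider a simple path with label $w\neq\varepsilon$. Give loads to its edges and roles to its internal nodes. Require these nodes to be balanced, and their sets Var to be pairwise disjoint and to contain no free variable. The *summary* of this assignment is $(S,X,S')$, where:

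- $S$ is the set of sources in the first load;
- $X$ is the union of the sets Var;
- $S'$ is the set of targets in the last load.

Let $R(w)$ be the set of all summaries. For nonempty $w,w'$, the elements of $R(ww')$ are exactly the triples $(S,\,X\uplus\mathrm{Var}\uplus X',\,S')$ with
$$(S,X,\mathrm{In})\in R(w)\quad\text{and}\quad(\mathrm{Out},X',S')\in R(w') \tag{1}$$
for some role $(\mathrm{Var},\mathrm{In},\mathrm{Out})$ without free variables. Call a summary *thin* if $|S|,|S'|\le1$.

**Claim A.2.** *If the automata have $m$ states in total, there are at most $(m+1)^2\,2^{c+2}$ thin summaries.*

*Proof.* Suppose that an atom starts in $X$ and ends outside $X$. One of its transitions leaves an internal node, and no internal node can absorb its run. So $S'$ contains one of its states. Symmetrically, an atom entering $X$ from outside has a state in $S$.

Delete from $Q_2$ the at most two atoms with a state in $S\cup S'$. Then $X$ is a union of components without free variables, and there are at most $c+2$ such components. ∎

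**Digests.** Let $k$ be one more than the number of variables of $Q_2$. Write $w_{i,j}$ for $w$ without its first $i$ and last $j$ letters. If $|w|\le2k$, the *digest* $D(w)$ is $w$ itself. Otherwise it consists of the first $k$ letters, the last $k$ letters, and the thin elements of $R(w_{i,j})$ for each pair $1\le i,j\le k$. By Claim A.2, digests fit in the stated space.

**Claim A.3.** *From $D(w)$ one can test membership in $R(w)$, and compute $D(wa)$ for a letter $a$, within the stated space.*

*Proof.* Words of length at most $2k+1$ are handled by exhaustive search, so let $|w|>2k$. In any assignment, among any $k$ internal nodes there is one that is not a cluster. Its role has $|\mathrm{In}|,|\mathrm{Out}|\le1$.

Cut at one such node among the first $k$ internal nodes and at one among the last $k$. This shows that $R(w)$ consists of the compositions, by (1), of a summary of the first $i$ letters, a thin summary of $w_{i,j}$, and a summary of the last $j$ letters, for $1\le i,j\le k$. All these can be enumerated from $D(w)$.

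For the update, note that $(wa)_{i,j}=w_{i,j-1}$, so only the thin summaries of $w_{i,0}$ are missing. This word has at least $k$ internal nodes. Cutting among the last $k$ shows that its thin summaries are the thin compositions of a thin summary of some $w_{i,j}$ with a summary of the last $j$ letters of $w$. ∎

**The algorithm.** To refute containment, guess the words $w_A$ of an expansion of $Q_1$ letter by letter. For each word keep only its digest and a state of an automaton for the language of $A$. The digests show which words are empty, and so determine the junctions.

By Claim A.1, $Q_2$ has the answer $\bar x$ on this expansion iff one can choose a role for each junction and a summary for each nonempty $w_A$ such that:

- every variable of $Q_2$ occurs in exactly one of the chosen sets Var and $X$;
- the free variables are at the prescribed junctions;
- every junction is balanced, which depends only on its role and the adjacent sets $S,S'$.

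Such a choice has polynomial size. Using Claim A.3, try all choices and accept if none works. Proposition 4.1 gives correctness. By Savitch's theorem [11], removing nondeterminism at most squares the space. ∎

## Appendix B. Full proof of Theorem 4.3

The following tiling problem is NExpTime-complete (see [3, 6]). The input is a finite set $T$, relations $H,V\subseteq T^2$, and a nonempty word $t_0\cdots t_{n-1}$ over $T$. The question is whether some $\tau:\{0,\dots,2^n-1\}^2\to T$ has $\tau(i,0)=t_i$ for $i<n$, all horizontally consecutive pairs in $H$, and all vertically consecutive pairs in $V$. We reduce this problem to non-containment.

Say that a word *packs* a list of languages if it contains one factor from each, with no two of these factors sharing a position.

**Blocks.** The *tokens* are the elements of $T$ and new letters $\mathsf p_j^b,\mathsf q_j^b$, for $0\le j<n$ and $b\in\{0,1\}$. For a cell $(p,q)$, let $[p]$ be the word $\mathsf p_0^{b_0}\cdots\mathsf p_{n-1}^{b_{n-1}}$, where $b_j$ is bit $j$ of $p$. Let $[\bar p]$ be the same word with all bits flipped. Define $[q]$ and $[\bar q]$ likewise with the letters $\mathsf q_j^b$. For a tile $t$, let $\hat t$ list $T\setminus\{t\}$ in a fixed order. A cell $(p,q)$ with tile $t$ has

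- the *1-block* $\#_1\,[p]\,[q]\,\hat t$, of *rank* $2^nq+p$;
- the *2-block* $\#_2\,[\bar p]\,[\bar q]\,\hat t$, of *rank* $2^np+q$.

By construction:

> $(\dagger)$ No block contains every token. A 1-block and a 2-block together contain every token iff they have the same cell and different tiles.

Let $L$ consist of all sequences of 1-blocks followed by a sequence of 2-blocks, where both sequences start with rank $0$ and end with rank $4^n-1$.

**Local errors.** Let $P_0$ consist of:

1. two blocks of the same kind with ranks $r,r'$ such that $r'\neq r+1$;
2. two 1-blocks whose tiles violate $H$, or two 2-blocks whose tiles violate $V$, where the second rank is not divisible by $2^n$;
3. a 1-block of rank $i<n$ with a tile other than $t_i$.

Both $L$ and $P_0$ have expressions of polynomial size. For item 1, note that $r'\ne r+1$ iff $r=4^n-1$ or some bit is wrong. A bit is wrong if it is unchanged although all lower bits of $r$ are 1, or changed although some lower bit of $r$ is 0.

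A word of $L$ with no factor in $P_0$ lists all ranks in order in each half. These *error-free* words correspond exactly to the pairs $(\tau_1,\tau_2)$ of maps from cells to tiles in which $\tau_1$ respects $H$ and the initial word, and $\tau_2$ respects $V$.

**Comparing the halves.** For $e\in\{1,2\}$ and $0\le j<2n$, let $B_{e,j}$ be the set of nonempty sequences of $e$-blocks whose first rank is $0$ modulo $2^j$ and whose last rank is $-1$ modulo $2^j$. This only fixes some bits of the first and last block, so it has an expression of polynomial size. Let $P_1,\dots,P_m$ list the languages $B_{e,j}$ and the singletons of all tokens.

**Claim B.1.** *An error-free word packs $P_1,\dots,P_m$ iff $\tau_1\ne\tau_2$.*

*Proof.* Ranks are consecutive, so a factor in $B_{e,j}$ covers at least $2^j$ whole blocks. In a packing, these factors cover at least $\sum_{j<2n}2^j=4^n-1$ blocks of each half. All tokens must then occur in the remaining blocks, of which there is at most one per half. By $(\dagger)$, $\tau_1\ne\tau_2$.

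Conversely, let $\tau_1$ and $\tau_2$ differ on a cell, and let $r_e$ be the rank of its $e$-block. The $e$-blocks whose rank differs from $r_e$ in bit $j$, and in no higher bit, form a factor in $B_{e,j}$. These factors are disjoint and avoid the two blocks of the cell. By $(\dagger)$, those two blocks supply all tokens. ∎

So a tiling exists iff some $w\in L$ has no factor in $P_0$ and does not pack $P_1,\dots,P_m$.

To merge the two tests, take new letters $d_1,\dots,d_m$ and put
$$L'=d_1\cdots d_m\,L,\qquad P_0'=P_0+d_1\cdots d_m,\qquad P_i'=P_i+d_i\quad(1\le i\le m).$$
The prefix $d_1\cdots d_m$ can serve $P_0'$, or all of $P_1',\dots,P_m'$. If it serves $P_0'$, it serves nothing else. Thus $d_1\cdots d_m\,w$ packs $P_0',\dots,P_m'$ iff $w$ has a factor in $P_0$ or packs $P_1,\dots,P_m$. Hence a tiling exists iff some word of $L'$ does not pack $P_0',\dots,P_m'$.

**The queries.** Let $\bullet$ be a new letter. Define substitutions $f(a)=a\,\bullet$ and $g(a)=a\,(\bullet+\varepsilon)$, and put
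$$Q_1=x\xrightarrow{f(L')}y,\qquad Q_2=\bigwedge_{i=0}^m x_i\xrightarrow{g(P_i')}y_i .$$
The expansions of $Q_1$ are the simple paths with label $f(w)$, for $w\in L'$. No language of $Q_2$ contains $\varepsilon$, so a query-injective match of $Q_2$ in such a path is a family of node-disjoint subpaths. Erasing $\bullet$ turns these subpaths into a packing of $P_0',\dots,P_m'$ in $w$. Conversely, a packing gives node-disjoint subpaths if we omit the last $\bullet$ of each factor.

By Proposition 4.1, a tiling exists iff $Q_1$ is not contained in $Q_2$. The construction takes polynomial time. ∎
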